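# Unfolding and Fusion Revisited: A Short Proof of Debiased Normality for Connection Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a multilayer network can be compared through small connection matrices. Liu, Xu and Zhang (2026) estimate these matrices by fusing two low-rank likelihood fits. Their main theorem states that each entry is asymptotically normal once a second-order bias is subtracted. We give a short, self-contained proof, based on comparisons of likelihood values and one scalar identity. It needs no inverse of a Lagrangian Hessian and no second-order expansion of individual factor rows.

The assumptions are theirs: bounded factors with separated singular values, smooth log-likelihoods with nonrandom negative curvature, and sub-exponential scores. The number of layers $T\to\infty$ may grow like any power of the number of nodes $n$, whereas the original theorem requires $T^{1+\epsilon}/n\to0$. We make three conventions explicit. The truth lies strictly inside the norm constraints, columns are selected with a projector of the structural rank, and the bias is computed under the normalization that the estimator satisfies. The last convention matters: with balanced constraints in the bias formula, the statement fails in a Gaussian example.

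**Key words:** latent space model, multilayer network, low-rank likelihood, incidental parameters, debiased inference

## 1 Introduction

Multilayer networks record several kinds of relation among one set of nodes. Latent space models, which go back to Hoff et al. (2002), describe such data by node positions shared across layers and by a small matrix for each layer (Zhang et al., 2020; Arroyo et al., 2021). Deciding whether two layers have the same structure is then an inference problem for these matrices.

With a nonlinear link, the problem involves many nuisance parameters and a singular likelihood Hessian. Fernández-Val and Weidner (2016) and Chen et al. (2021) derived the resulting biases for panel and nonlinear factor models. Wang (2022), Li et al. (2023) and Tian et al. (2026) obtained limit laws for individual factors by adding identification penalties and analyzing the penalized Hessian. Xie and Huang (2026) used a Cayley parametrization to debias the joint maximum likelihood estimator in an undirected multilayer model with slowly growing $T$.

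The closest work is Liu, Xu and Zhang (2026), hereafter LXZ. The model, the estimator and the form of the bias studied here are all theirs. Their main result, Theorem 3, is the debiased normal limit for connection matrices, and theirs is the only earlier proof of it that we know. As outlined in their main text, it first analyzes a Lagrangian Hessian whose dimension is of order $nT$. It then expands the rows of two estimated factors to second order and aggregates the expansions. Our comparison rests on that outline, since their supplement was not available to us.

In this paper, we prove the theorem under the assumptions of LXZ in three steps.

1. One sweep of row-wise maximization shows that the estimator is uniformly consistent and solves the score equations.
2. A comparison with one explicit competitor shows that the error in the short factor is negligible and the error in the long factor is linear in the scores.
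3. The score equations are tested against one deterministic direction. This gives the normal term and the bias together.

Only crude rates are needed, so the proof covers all $T\to\infty$ with $T=n^{O(1)}$. The latent-position results of LXZ, their Theorems 1 and 2, are neither used nor reproved. Remarks 1 and 2 state our conventions on the constraint radius, the selection step and the normalization in the bias. Section 4 shows that the theorem is false in general under the other natural reading of that normalization.

The ingredients have precedents. Likelihood comparison is the usual route to Frobenius bounds (Davenport et al., 2014). Chen and Li (2022) refine a Frobenius-consistent estimator into an entrywise consistent one, and we use that idea to show that the constrained maximizer is its own refinement. Zhong and Ling (2026) compare objective values at an optimizer and at a Newton step. The test direction is a Riesz representer, as in Newey (1994) and, for low-rank models, Li et al. (2026).

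Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives the Gaussian example, and Section 5 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B proves the complements.

### 1.1 Notation and preliminaries

Put $N=nT$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The entrywise product is $\circ$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a factor matrix $U$, the column vector $U_i$ is its $i$th row. Rows and columns of an $n\times N$ matrix $X$ are the column vectors $X_{i:}$ and $X_{:j}$. Constants in $\lesssim$ do not depend on $n,T,i,j$, and "w.h.p." means with probability tending to one.

Besides Lyapunov's central limit theorem, we use three published facts.

* **(F1)** For independent centered $X_k$ and $p\ge2$, $\|\sum_kX_k\|_{L^p}^2\le c_p\sum_k\|X_k\|_{L^p}^2$ (Marcinkiewicz and Zygmund, 1937).
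* **(F2)** If an $n\times N$ matrix $X$ with $n\le N$ has independent centered entries with fourth moments at most one, then $\mathbb E\|X\|\le c\sqrt N$ (Latała, 2005).
* **(F3)** Let $X,X'$ be symmetric, and let the $k$th largest eigenvalue of $X$ be at distance at least $g>0$ from the others. Then their $k$th unit eigenvectors, signed to have nonnegative inner product, differ by at most $2^{3/2}\|X'-X\|/g$ (Yu et al., 2015, Corollary 1).

We also use a consequence of Taylor's theorem. If $\nabla^2f\preceq-\lambda I$ on the segment from $x$ to $y$, and $f(y)\ge f(x)$, then

$$
\tfrac\lambda2\|y-x\|^2\le\langle\nabla f(x),y-x\rangle. \tag{1}
$$

## 2 Model and Method

### 2.1 Generalized multilayer latent space model

The edges $y_{ijt}$, for $i,j\in[n]$ and $t\in[T]$, are independent with known densities $g_{ijt}(\cdot\mid[X_t]_{ij})$, where

$$
X_t=\Theta\Lambda_t\Phi^\top+\mathbf 1_n\alpha_t^\top+\beta_t\mathbf 1_n^\top .
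$$

Here $\Theta\in\mathbb R^{n\times k_1}$ and $\Phi\in\mathbb R^{n\times k_2}$ hold the latent positions, and $\Lambda_t$ is the connection matrix of layer $t$. The degree vectors $\alpha_t$ and $\beta_t$ lie in subspaces of dimensions $k_\alpha$ and $k_\beta$. All four dimensions are fixed. Parameters without hats denote true values.

The two unfoldings are the $n\times N$ matrices

$$
Z^{(1)}=(X_1,\dots,X_T),\qquad Z^{(2)}=(X_1^\top,\dots,X_T^\top).
$$

Their ranks are at most $d_1=k_1+k_\beta+1$ and $d_2=k_2+k_\alpha+1$. Layer $t$ occupies the columns $\mathcal I_t=\{n(t-1)+1,\dots,nt\}$. We omit the mode $m$ from statements that apply to both unfoldings.

### 2.2 Identifiability

Write the singular value decomposition of each unfolding as

$$
Z=UV^\top,\qquad U^\top U=nI_d,\qquad V^\top V=ND,\qquad D=\operatorname{diag}(D_1\ge\dots\ge D_d).
$$

**Assumption 1.**

1. $\Theta^\top\Theta=nI$ and $\Phi^\top\Phi=nI$. The columns of $\Theta$ are orthogonal to $\mathbf 1_n$ and all $\beta_t$. Those of $\Phi$ are orthogonal to $\mathbf 1_n$ and all $\alpha_t$.
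2. Both $T^{-1}\sum_t\Lambda_t\Lambda_t^\top$ and $T^{-1}\sum_t\Lambda_t^\top\Lambda_t$ are diagonal, with positive and strictly decreasing diagonal entries.
3. In each mode, $D_1,\dots,D_d$ are positive and distinct, with positive and distinct limits.
4. In each mode, the rows of $U$ and $V$ have norm at most a constant $C_0$.

Let $J=I_n-\mathbf 1_n\mathbf 1_n^\top/n$.

**Lemma 1.** *Under Assumption 1, the column signs can be chosen so that, for increasing index sets $S_m\subseteq[d_m]$ of size $k_m$,*

$$
U^{(1)}_{:,S_1}=\Theta,\qquad U^{(2)}_{:,S_2}=\Phi,\qquad V^{(1)}_{\mathcal I_t,S_1}=\Phi\Lambda_t^\top .
$$

*In each mode, $JZ(I_T\otimes J)=U_{:,S}V_{:,S}^\top$.*

### 2.3 Estimation

Let $\ell_{ij}$ be the log-likelihood of the observation in position $(i,j)$ of an unfolding, and let $L(X)=\sum_{ij}\ell_{ij}(X_{ij})$. Fix $C>C_0$. In each mode, $(\hat U,\hat V)$ is any solution of

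$$
\begin{aligned}
\max_{U',V'}\ L(U'V'^\top)\quad\text{subject to}\quad&\|U'\|_{2\to\infty}\le C,\quad\|V'\|_{2\to\infty}\le C,\quad U'^\top U'=nI_d,\\
&V'^\top V'\text{ diagonal with nonincreasing entries.}
\end{aligned}\tag{2}
$$

Put $\hat Z=\hat U\hat V^\top$. Let $\Pi$ project onto the leading $k_m$ left singular vectors of $J\hat Z(I_T\otimes J)$. Let $\hat S_m$ list, in increasing order, the indices of the $k_m$ longest columns of $\Pi\hat U$. The fusion estimator is

$$
\hat\Lambda_t=n^{-1}\big(\hat V^{(1)}_{\mathcal I_t,\hat S_1}\big)^\top\hat U^{(2)}_{:,\hat S_2}.
$$

Column signs are not identified. We align them so that $\hat U^\top U$ has nonnegative diagonal, which turns the sign matrices $R_1,R_2$ of LXZ into identities.

**Remark 1.** LXZ use one letter for $C_0$ and $C$. We take $C>C_0$ to keep the truth off the boundary, as is customary (compare Tian et al., 2026, Theorem 1).

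LXZ also describe $\Pi$ as the projector onto the column space of the centered fit, which we read as its leading $k_m$-dimensional part. Without truncation, a centered fit of rank $d_m$ gives $\Pi\hat U=J\hat U$, so the selection would compare column means only. The proof uses the selection rule only through the fact that $\hat S_m=S_m$ w.h.p.

## 3 Theory

Throughout, $n,T\to\infty$ with $T=n^{O(1)}$. Define $n\times N$ matrices by

$$
E_{ij}=\ell_{ij}'(Z_{ij}),\qquad W_{ij}=-\ell_{ij}''(Z_{ij}),\qquad K_{ij}=\ell_{ij}'''(Z_{ij}),\qquad\hat E_{ij}=\ell_{ij}'(\hat Z_{ij}).
$$

**Assumption 2.** On each compact interval, uniformly in $i,j$, the function $-\ell_{ij}''$ lies between two positive constants, and the third and fourth derivatives of $\ell_{ij}$ are bounded. The scores $E_{ij}$ have uniformly bounded sub-exponential norms.

**Assumption 3.** The functions $\ell_{ij}''$ are nonrandom, and $\mathbb EE_{ij}^2=W_{ij}$.

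### 3.1 Asymptotics for the factor estimators

Put $A=\hat U-U$, $B=\hat V-V$, $\Delta=\hat Z-Z$ and $\rho=n^{-2/5}$.

**Lemma 2.** *Under Assumptions 1–3,*

$$
\|\Delta\|_F=O_p(\sqrt N),\quad\|A\|_F=O_p(1),\quad\|B\|_F=O_p(\sqrt T),\quad\|A\|_{2\to\infty}+\|B\|_{2\to\infty}=O_p(\rho).
$$

*Moreover, w.h.p., $\hat E\hat V=0$, $\hat E^\top\hat U=0$ and $\hat S=S$.*

If $U$ were known, the first-order error in estimating $V_j$ would be

$$
\Xi_j=\Sigma_j^{-1}U^\top E_{:j},\qquad\text{where}\quad\Sigma_j=\sum_iW_{ij}U_iU_i^\top .
$$

Let $\Xi\in\mathbb R^{N\times d}$ have these rows.

**Lemma 3.** *Under Assumptions 1–3, $\|A\|_F=o_p(1)$ and $\|B-\Xi\|_{2\to\infty}=o_p(n^{-1/2})$.*

### 3.2 Debiased inference for connection matrices

#### 3.2.1 The bias and asymptotic normality

We treat pairs in $\mathbb R^{n\times d}\times\mathbb R^{N\times d}$ as vectors. The expected Hessian of the likelihood at $(U,V)$ acts on a direction $\omega=(F,G)$ by

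$$
H\omega=-\big((W\circ\Omega)V,\ (W\circ\Omega)^\top U\big),\qquad\Omega=FV^\top+UG^\top .
$$

Let $h$ list the $d^2$ equality constraints of (2). These are the entries of $U'^\top U'/n-I$ on and above the diagonal, and those of $V'^\top V'/N$ above the diagonal. The columns of $\nabla h$ are their gradients at $(U,V)$.

Given a pair $l=(P,Q)$, let $(\omega,\gamma)$ solve

$$
H\omega+\nabla h\,\gamma=l,\qquad\nabla h^\top\omega=0, \tag{3}
$$

and define

$$
b(l)=-\frac12\sum_{j=1}^N\operatorname{tr}(\Psi_j\Sigma_j^{-1}),\qquad\Psi_j=\sum_iK_{ij}\Omega_{ij}U_iU_i^\top+\nabla^2_{V_j}(\gamma^\top h). \tag{4}
$$

Fix a layer $t$. We measure the size of $l$ by

$$
\|l\|_\tau=\max\Big\{n\max_i\|P_i\|,\ \max_j\|Q_j\|/\tau_j\Big\},\qquad\tau_j=\frac1N+\frac{\mathbf 1\{j\in\mathcal I_t\}}n .
$$

Note that $\sum_j\tau_j=2$ and $\sum_j\tau_j^2\le4/n$.

**Lemma 4.** *Suppose that $U,V$ have bounded rows, that the $W_{ij}$ and $D_\mu$ lie between positive constants, and that the gaps between the $D_\mu$ are bounded below.*

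*(i) System (3) has a unique solution, and $\|\gamma\|+\|H\omega\|_\tau\lesssim\|l\|_\tau$.*

*(ii) For every direction $\omega$, the matrix $\Omega$ has a representation $FV^\top+UG^\top$ with*

$$
\|F_i\|\lesssim\frac{\|H\omega\|_\tau}{nN},\qquad\|G_j\|\lesssim\frac{\tau_j\|H\omega\|_\tau}{n}.
$$

One expansion handles both factors in the fusion.

**Proposition 1.** *Under Assumptions 1–3, every deterministic $l=(P,Q)$ with $\|l\|_\tau=O(1)$ satisfies*

$$
\langle P,A\rangle+\langle Q,B\rangle=\sum_jQ_j^\top\Xi_j+b(l)+o_p(1/n).
$$

Now fix an entry $(r,s)\in[k_1]\times[k_2]$. Let $r'$ be the $r$th element of $S_1$ and $s'$ the $s$th element of $S_2$. The derivatives of the fusion formula in the two modes are $l^{(1)}=(0,Q)$ and $l^{(2)}=(P,0)$, where

$$
Q_{n(t-1)+i}=n^{-1}\Phi_{is}\,e_{r'},\qquad P_i=n^{-1}V^{(1)}_{n(t-1)+i,\,r'}\,e_{s'}\qquad(i\in[n]),
$$

and $Q_j=0$ for $j\notin\mathcal I_t$. Let $b_m=b(l^{(m)})$, computed in mode $m$. Using the quantities of mode 1, put

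$$
\sigma^2=\sum_{j\in\mathcal I_t}\sum_{i=1}^n\big(Q_j^\top\Sigma_j^{-1}U_i\big)^2E_{ij}^2 . \tag{5}
$$

This is the sandwich variance of LXZ, written out.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\hat\Lambda_t$ be the estimator of Section 2.3. Let $n,T\to\infty$ with $T=n^{O(1)}$, which includes the regime $T^{1+\epsilon}/n\to0$. Then, for each fixed $(r,s,t)$,*

$$
\sigma^{-1}\big([\hat\Lambda_t]_{rs}-[\Lambda_t]_{rs}-b_1-b_2\big)\xrightarrow{d}\mathcal N(0,1).
$$

**Remark 2.** LXZ write (3) and (4) in the coordinates $(\bar U,\bar V)=(U'D^{1/4},V'D^{-1/4})$. This fixed linear change leaves $\Omega$ and $\gamma$ unchanged. It multiplies $\Psi_j$ and $\Sigma_j$ on both sides by $D^{1/4}$, so it also leaves (4) unchanged.

They describe $h$ as $d^2$ constraints drawn from the relations $\bar U^\top\bar U/n=\bar V^\top\bar V/N=D^{1/2}$. These relations contain $d(d+1)$ equations, so a choice is needed. Our $h$ keeps $\bar U^\top\bar U/n=D^{1/2}$ and the diagonality of $\bar V^\top\bar V$, which are the equations that the estimator satisfies. With this choice, Theorem 1 contains their Theorem 3. Section 4 treats the alternative.

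**Remark 3.** LXZ call their bias deterministic, which corresponds to the expected Hessian. If $T=o(n)$, as in their regime, using the observed Hessian in (3) changes $b_m$ by only $o_p(1/n)$. Appendix B.3 proves this.

#### 3.2.2 Feasible inference and comparison of layers

Define $\hat b_m$ and $\hat\sigma$ by evaluating (3)–(5) at the fitted factors and the selected indices.

**Corollary 1.** *Under the conditions of Theorem 1, its conclusion holds with $\hat b_m$ and $\hat\sigma$ in place of $b_m$ and $\sigma$. For two distinct fixed layers, the resulting statistics converge jointly to $\mathcal N(0,I_2)$.*

The entrywise tests of equality between layers proposed by LXZ therefore remain valid, with this bias estimate, when $T$ is comparable to $n$ or polynomially larger.

## 4 A Gaussian Example

The other natural choice in Remark 2 is the *balanced* one. It requires $\bar U^\top\bar U/n$ and $\bar V^\top\bar V/N$ to be diagonal and equal, and leaves their common value free. Write $b_m^{\rm bal}$ for the resulting value of (4), and put $\hat D=\hat V^\top\hat V/N$.

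**Proposition 2.** *Assume the conditions of Theorem 1.*

*(i) Its conclusion holds with $b_m^{\rm bal}$ in place of $b_m$ if $[\hat\Lambda_t]_{rs}$ is multiplied by*

$$
\big(D^{(1)}_{r'}/\hat D^{(1)}_{r'}\big)^{1/4}\big(\hat D^{(2)}_{s'}/D^{(2)}_{s'}\big)^{1/4}.
$$

*(ii) For Gaussian edges of unit variance, $n\sigma\to1$ in probability and $b_1=b_2=0$, whereas*

$$
b_1^{\rm bal}+b_2^{\rm bal}=\frac{[\Lambda_t]_{rs}}{4n}\Big(\frac1{D^{(2)}_{s'}}-\frac1{D^{(1)}_{r'}}\Big). \tag{6}
$$

The factor in (i) depends on unknown parameters, and it cannot be dropped. To see this, let $T$ be even and $n$ a multiple of four. Choose mutually orthogonal $x_1,x_2,x_3\in\{\pm1\}^n$, each orthogonal to $\mathbf 1_n$. Take unit-variance Gaussian edges with

$$
\Theta=x_1,\qquad\Phi=(x_1,x_2),\qquad\Lambda_t=(2,\ (-1)^t),\qquad\alpha_t=3x_3,\qquad\beta_t=4x_3 .
$$

Assumptions 1–3 hold, with $D^{(1)}=\operatorname{diag}(16,9,5)$ and $D^{(2)}=\operatorname{diag}(16,9,4,1)$. For $(r,s,t)=(1,2,2)$, expression (6) equals $1/(5n)$. By Theorem 1, the fusion statistic corrected by the balanced bias converges to $\mathcal N(-1/5,1)$.

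**Remark 4.** LXZ observe that their Gaussian bias terms cancel for diagonal connection matrices. This agrees with (6) and suggests that they use the balanced constraints. If so, their Theorem 3 needs a correction, and replacing those constraints by our $h$ supplies it. Their simulations use diagonal connection matrices, for which (6) vanishes.

## 5 Conclusions

Under Assumptions 1–3 and the stated conventions, the debiased normal limit follows from first-order control of the factors and one tested score equation. The argument covers every $T\to\infty$ of polynomial growth, and it shows that the constraints in the bias formula must match the normalization of the fused factors. Bounded $T$ and likelihoods with random curvature are not covered, and would require keeping terms that are negligible here.

## Appendix A. Proof of the Main Theorem

### A.1 Proof of Lemma 1

Stack the blocks $\Phi\Lambda_t^\top$ into $V^c$. Then $Z^{(1)}=\Theta V^{c\top}+Z^0$, where $Z^0$ has blocks $\mathbf 1_n\alpha_t^\top+\beta_t\mathbf 1_n^\top$. Assumption 1 gives $\Theta^\top Z^0=0$ and $Z^0V^c=0$. It also makes $V^{c\top}V^c$ diagonal with positive decreasing entries.

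Matching columns of $\Theta$ and $V^c$ are therefore singular pairs of $Z^{(1)}$. The nonzero singular values are simple, so these are columns of $U$ and $V$ up to sign. Two-sided centering annihilates $Z^0$ and fixes $\Theta V^{c\top}$. Mode 2 is symmetric. ∎

### A.2 Bounds on the scores

The scores are centered. Indeed, Jensen's inequality gives, for small $x$ of either sign,

$$
0\ge\mathbb E\{\ell_{ij}(Z_{ij}+x)-\ell_{ij}(Z_{ij})\}=x\,\mathbb EE_{ij}+O(x^2).
$$

The eigenvalues of $\Sigma_j$ are of order $n$. By Assumption 3 and (F1), for every fixed $p\ge2$,

$$
\mathbb E\,\Xi_j\Xi_j^\top=\Sigma_j^{-1},\qquad\mathbb E\|\Xi_j\|^p\lesssim n^{-p/2}. \tag{7}
$$

Apply (F1) also to $V^\top E_{i:}$ and to $\sum_i(E_{ij}^2-W_{ij})$. Since $N=n^{O(1)}$, Markov's inequality with large $p$ and a union bound give the first two bounds below. The third is (F2).

$$
\max_j\|\Xi_j\|+\max_i\frac{\|V^\top E_{i:}\|}N=O_p(\rho),\qquad\max_j\|E_{:j}\|=O_p(\sqrt n),\qquad\|E\|=O_p(\sqrt N). \tag{8}
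$$

Define the residual $\tilde E=E-W\circ(U\Xi^\top)$. By (7) and (8), $\|\Xi\|_F=O_p(\sqrt T)$ and $\|\tilde E\|=O_p(\sqrt N)$. The residual has two orthogonality properties:

$$
U^\top\tilde E=0,\qquad\mathbb E[\tilde E_{ij}\Xi_j]=W_{ij}\Sigma_j^{-1}U_i-W_{ij}\Sigma_j^{-1}U_i=0 .
$$

Each of $\tilde EV$, $\tilde E\Xi$ and $\Xi^\top V$ is thus a sum over $j$ of independent centered matrices. Adding their second moments gives

$$
\|\tilde EV\|_F=O_p(\sqrt{nN}),\qquad\|\tilde E\Xi\|_F=O_p(\sqrt N),\qquad\|\Xi^\top V\|_F=O_p(\sqrt T). \tag{9}
$$

### A.3 Proof of Lemma 2

Call a matrix *feasible* if it is the product of a pair satisfying the constraints in (2). A common orthogonal rotation of the two factors enforces the last constraint and preserves the others.

There is a fixed $\eta>0$ such that $U'V'^\top$ is feasible whenever all rows of $(U',V')$ are within $\eta$ of those of $(U,V)$. Indeed, $Y=U'^\top U'/n=I+O(\eta)$. The normalized pair $(U'Y^{-1/2},V'Y^{1/2})$ then has row norms at most $C_0+O(\eta)\le C$.

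*Frobenius bounds.* Feasible matrices have entries in $[-C^2,C^2]$, and $\Delta$ has rank at most $2d$. Since $L(\hat Z)\ge L(Z)$, inequality (1) gives

$$
\|\Delta\|_F^2\lesssim\langle E,\Delta\rangle\le\sqrt{2d}\,\|E\|\,\|\Delta\|_F .
$$

Hence $\|\Delta\|_F=O_p(\sqrt N)$. The nonzero eigenvalues of $ZZ^\top$ are $nND_\mu$, and

$$
\|\hat Z\hat Z^\top-ZZ^\top\|\le2\sqrt n\|\Delta V\|+\|\Delta\|_F^2 .
$$

By (F3),

$$
\|A\|_F\lesssim\|\Delta V\|/N+O_p(n^{-1/2}). \tag{10}
$$

Thus $\|A\|_F=O_p(1)$. The identity $\hat UB^\top=\Delta-AV^\top$ then gives $\|B\|_F=O_p(\sqrt T)$.

*Rows of $\hat V$.* The product $\hat UV'^\top$ is feasible whenever $\|V'\|_{2\to\infty}\le C$. So $\hat V_j$ maximizes $v\mapsto\sum_i\ell_{ij}(\hat U_i^\top v)$ on the ball $\|v\|\le C$. This function has curvature of order $n$. Its gradient at $V_j$ has norm at most a constant times

$$
\|U^\top E_{:j}\|+\|A\|_F\big(\|E_{:j}\|+\sqrt n\big)=O_p(n\rho),
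$$

uniformly in $j$. By (1), $\|B\|_{2\to\infty}=O_p(\rho)$.

*Rows of $\hat U$.* Let $\check U_i$ maximize $u\mapsto\sum_j\ell_{ij}(u^\top\hat V_j)$ on the same ball. Since $\|B\|=o_p(\sqrt N)$, this function has curvature of order $N$ w.h.p. Its gradient at $U_i$ has norm at most a constant times

$$
\|V^\top E_{i:}\|+\|B\|_F\big(\|E\|+\sqrt N\big)=O_p(N\rho),
$$

uniformly in $i$. By (1), $\|\check U-U\|_{2\to\infty}=O_p(\rho)$.

It follows that w.h.p. $\check U\hat V^\top$ is feasible, so $L(\hat U\hat V^\top)\ge L(\check U\hat V^\top)$. Each $\check U_i$ is the unique maximizer of its own summand, and this forces $\hat U=\check U$.

*Score equations.* W.h.p., every pair near $(\hat U,\hat V)$ now has a feasible product. So $(\hat U,\hat V)$ is an unconstrained local maximizer, and its gradient $(\hat E\hat V,\hat E^\top\hat U)$ vanishes.

*Selection.* By Lemma 1, the centered fit is within $\|\Delta\|=o_p(\sqrt{nN})$ of $U_{:,S}V_{:,S}^\top$. Applying (F3) to the two Gram matrices gives $\|\Pi-U_{:,S}U_{:,S}^\top/n\|=o_p(1)$. Column $\mu$ of $\Pi\hat U/\sqrt n$ therefore has norm $\mathbf 1\{\mu\in S\}+o_p(1)$. ∎

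Lemma 2 gives $\max_{ij}|\Delta_{ij}|=O_p(\rho)$. Hence, with a remainder that is uniform over entries,

$$
\hat E=E-W\circ\Delta+\tfrac12K\circ\Delta\circ\Delta+O_p(\rho^3). \tag{11}
$$

### A.4 Proof of Lemma 3

We compare $\hat Z$ with $\tilde Z=U(V+\Xi)^\top$, which is feasible w.h.p. by (8). Their difference is

$$
\tilde\Delta=\Delta-U\Xi^\top=A\hat V^\top+U(B-\Xi)^\top, \tag{12}
$$

and $\|\tilde\Delta\|_F=O_p(\sqrt N)$. Entrywise, $\nabla L(\tilde Z)=\tilde E+O_p(\rho^2)$. Inequality (1), the identity $U^\top\tilde E=0$ and (9) give

$$
\begin{aligned}
\|\tilde\Delta\|_F^2&\lesssim\big|\langle\tilde EV+\tilde EB,A\rangle\big|+O_p(\rho^2\sqrt{nN})\|\tilde\Delta\|_F\\
&=N\cdot O_p\big(T^{-1/2}+n^{-1/2}+\rho^2\sqrt n\big)=o_p(N).
\end{aligned}
$$

So $\Delta V=\tilde\Delta V+U\Xi^\top V$ has norm $o_p(N)$, and (10) yields $\|A\|_F=o_p(1)$.

Next, the score equation gives $U^\top\hat E_{:j}=-A^\top\hat E_{:j}$. This is $o_p(\sqrt n)$ uniformly in $j$, by (8) and (11). On the other hand, substituting $\Delta_{:j}=UB_j+A\hat V_j$ in (11) gives, uniformly in $j$,

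$$
U^\top\hat E_{:j}=\Sigma_j(\Xi_j-B_j)+O(\sqrt n\|A\|_F)+O_p(n\rho^2).
$$

Both error terms are $o_p(\sqrt n)$. Multiplying by $\Sigma_j^{-1}$ finishes the proof. ∎

### A.5 Proof of Lemma 4

Replacing $(F,G)$ by $(F-UY,G+VY^\top)$ does not change $\Omega$. With $Y=U^\top F/n$, it arranges $U^\top F=0$. In that case

$$
\|FV^\top+UG^\top\|_F^2\asymp N\|F\|_F^2+n\|G\|_F^2. \tag{13}
$$

(i) We have $\langle H\omega,\omega\rangle=-\langle W\circ\Omega,\Omega\rangle$. By (13), the kernel of $H$ consists of the pairs $(UY,-VY^\top)$. As $H$ is symmetric, its range is $\{(P,Q):U^\top P=Q^\top V\}$.

Identify $\gamma$ with two symmetric matrices $\Gamma_U,\Gamma_V$, the second with zero diagonal, through

$$
\gamma^\top h(U',V')=\frac{\operatorname{tr}(\Gamma_UU'^\top U')}{2n}+\frac{\operatorname{tr}(\Gamma_VV'^\top V')}{2N}+\text{const}. \tag{14}
$$

Then $\nabla h\,\gamma=(U\Gamma_U/n,V\Gamma_V/N)$ and $\nabla^2_{V_j}(\gamma^\top h)=\Gamma_V/N$. So $l-\nabla h\,\gamma$ lies in the range of $H$ exactly when

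$$
\Gamma_U-\Gamma_VD=M,\qquad\text{where}\quad M=U^\top P-Q^\top V. \tag{15}
$$

For every $M$, the unique solution is

$$
[\Gamma_V]_{\mu\nu}=\frac{M_{\mu\nu}-M_{\nu\mu}}{D_\mu-D_\nu}\quad(\mu\ne\nu),\qquad\Gamma_U=M+\Gamma_VD .
$$

The bounds follow because $\|M\|\lesssim\|l\|_\tau$ and $\tau_j\ge1/N$. Unique solvability of (15) also shows that the pairing $\langle\omega,\nabla h\,\gamma\rangle$ is nondegenerate on $\ker H\times\mathbb R^{d^2}$. The condition $\nabla h^\top\omega=0$ therefore selects exactly one $\omega$.

(ii) Now write $(P,Q)=-H\omega$. We may assume that $\|(P,Q)\|_\tau\le1$ and $U^\top F=0$. Put $G^\circ_j=\Sigma_j^{-1}Q_j$ and $\Omega^\circ=\Omega-UG^{\circ\top}$.

Then $(W\circ\Omega^\circ)^\top U=0$. Since $\sum_j\|G_j^\circ\|\lesssim1/n$, the rows of $(W\circ\Omega^\circ)V$ are $O(1/n)$. By (13),

$$
N\|F\|_F^2\lesssim\langle W\circ\Omega^\circ,\Omega^\circ\rangle=\langle(W\circ\Omega^\circ)V,F\rangle\lesssim n^{-1/2}\|F\|_F .
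$$

Hence $\sum_i\|F_i\|\le\sqrt n\|F\|_F\lesssim1/N$. Row by row, the equation $(P,Q)=-H\omega$ reads

$$
\Sigma_jG_j=Q_j-\sum_iW_{ij}U_iV_j^\top F_i,\qquad\Big(\sum_jW_{ij}V_jV_j^\top\Big)F_i=P_i-\sum_jW_{ij}V_jU_i^\top G_j. \tag{16}
$$

The first equation gives $\|G_j\|\lesssim\tau_j/n$. The second then gives $\|F_i\|\lesssim1/(nN)$. ∎

### A.6 Proof of Proposition 1

Solve (3), and represent $\Omega$ as in Lemma 4(ii). This does not change $H\omega$. We have

$$
\|\gamma\|\lesssim1,\qquad\|F_i\|\lesssim\frac1{nN},\qquad\|G_j\|+|\Omega_{ij}|\lesssim\frac{\tau_j}n. \tag{17}
$$

*The identity.* Pair the first equation of (3) with $(A,B)$. The quadratic function (14) vanishes at both $(U,V)$ and $(\hat U,\hat V)$, and $AV^\top+UB^\top=\Delta-AB^\top$. Therefore

$$
\langle l,(A,B)\rangle=-\langle\Omega,W\circ(\Delta-AB^\top)\rangle-\frac{\operatorname{tr}(\Gamma_UA^\top A)}{2n}-\frac{\operatorname{tr}(\Gamma_VB^\top B)}{2N}.
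$$

Substitute for $W\circ\Delta$ from (11). The Taylor remainder contributes $O_p(\rho^3)=o_p(1/n)$, because $\sum_{ij}|\Omega_{ij}|\lesssim1$. The score equations give $\langle\Omega,\hat E\rangle=-\langle\hat EB,F\rangle-\langle\hat EG,A\rangle$. We obtain

$$
\begin{aligned}
\langle l,(A,B)\rangle={}&-\langle\Omega,E\rangle-\frac12\Big\{\langle K\circ\Omega,\Delta\circ\Delta\rangle+\frac{\operatorname{tr}(\Gamma_VB^\top B)}N\Big\}\\
&-\langle\hat EB,F\rangle-\langle\hat EG,A\rangle+\langle W\circ\Omega,AB^\top\rangle-\frac{\operatorname{tr}(\Gamma_UA^\top A)}{2n}+o_p(1/n).
\end{aligned}\tag{18}
$$

To bound the terms, we use three consequences of Lemma 3, (7) and (12):

$$
\max_j\|\tilde\Delta_{:j}\|=o_p(1),\qquad\sum_j\tau_j(\|\Xi_j\|+\|B_j\|)=O_p(n^{-1/2}),\qquad\sum_j\tau_j\|\Delta_{:j}\|=O_p(1).
$$

*The second line of (18) is $o_p(1/n)$.* Entrywise, $\hat E-\tilde E=-W\circ\tilde\Delta+O_p(\rho^2)$, so $\|\hat E-\tilde E\|_F=o_p(\sqrt N)$. By Lemma 3 and (9),

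$$
\|\hat EB\|_F\le\|\hat E-\tilde E\|_F\|B\|_F+\|\tilde E\|\,\|B-\Xi\|_F+\|\tilde E\Xi\|_F=o_p(\sqrt{NT}).
$$

Since $\sqrt{NT}\,\|F\|_F\lesssim1/n$, the first term is $o_p(1/n)$.

Each of the other three terms is $O_p(1/n)\|A\|_F$, which suffices by Lemma 3. For the second, $\mathbb E\|EG\|_F^2\lesssim n\|G\|_F^2\lesssim n^{-2}$, and so

$$
\|\hat EG\|_F\lesssim\|EG\|_F+\sum_j\|\Delta_{:j}\|\,\|G_j\|=O_p(1/n).
$$

The third is at most a constant times $n^{-1/2}\|A\|_F\sum_j\tau_j\|B_j\|$. The fourth is $O(\|A\|_F^2/n)$.

*The linear term.* By (3), the second component of $-H\omega$ has rows $-Q_j+O(1/N)$. Then (16) and (17) give

$$
\Omega_{ij}=-U_i^\top\Sigma_j^{-1}Q_j+O\big(1/(nN)\big).
$$

The error is deterministic, so its inner product with $E$ is centered with variance $O(1/(nN))=o(n^{-2})$. Hence $-\langle\Omega,E\rangle=\sum_jQ_j^\top\Xi_j+o_p(1/n)$.

*The quadratic term.* Inside the braces in (18), replace $\Delta$ by $U\Xi^\top$ and $B$ by $\Xi$. The change is at most a constant times

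$$
\sum_j\frac{\tau_j}n\|\tilde\Delta_{:j}\|\big(\|\Delta_{:j}\|+\sqrt n\|\Xi_j\|\big)+\frac{\|B-\Xi\|_F(\|B\|_F+\|\Xi\|_F)}N=o_p(1/n).
$$

What remains is $-\frac12\sum_j\Xi_j^\top\Psi_j\Xi_j$. Its terms are independent, and the $\Psi_j$ are deterministic with $\|\Psi_j\|\lesssim\tau_j$. By (7), its mean is exactly $b(l)$, and its variance is $O(n^{-2}\sum_j\tau_j^2)=O(n^{-3})$. ∎

### A.7 Proof of Theorem 1

By Lemmas 1 and 2, w.h.p.,

$$
[\hat\Lambda_t-\Lambda_t]_{rs}=\langle Q,B^{(1)}\rangle+\langle P,A^{(2)}\rangle+\frac1n\sum_iB^{(1)}_{n(t-1)+i,\,r'}A^{(2)}_{is'} .
$$

Lemma 3 and (7) give $\sum_{j\in\mathcal I_t}\|B_j^{(1)}\|^2=O_p(1)$ and $\|A^{(2)}\|_F=o_p(1)$. By the Cauchy–Schwarz inequality, the last term is $o_p(1/n)$, whatever the dependence between the two fits.

Both $l^{(m)}$ have bounded $\|\cdot\|_\tau$ norm. Applying Proposition 1 in each mode gives

$$
[\hat\Lambda_t-\Lambda_t]_{rs}-b_1-b_2=\sum_{j\in\mathcal I_t}Q_j^\top\Xi^{(1)}_j+o_p(1/n). \tag{19}
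$$

The summands are independent and centered. Since $\sum_j\|Q_j\|^2=1/n$, their total variance is

$$
\bar\sigma^2=\sum_jQ_j^\top\Sigma_j^{-1}Q_j\asymp n^{-2}.
$$

By (7), their fourth moments sum to $O(n^{-5})=o(\bar\sigma^4)$. Lyapunov's theorem shows that the sum, divided by $\bar\sigma$, converges to $\mathcal N(0,1)$.

Finally, (5) has mean $\bar\sigma^2$ and consists of $n^2$ independent terms of variance $O(n^{-8})$. So $\sigma/\bar\sigma\to1$ in probability, and the theorem follows. ∎

## Appendix B. Proofs of the Complements

### B.1 Proof of Corollary 1

By Lemma 2, the fitted values of $U_i$, $V_j$, $W_{ij}$, $K_{ij}$, $D$ and $n\Sigma_j^{-1}$ are uniformly within $o_p(1)$ of the true ones. Also $\|\hat l-l\|_\tau=o_p(1)$. So Lemma 4 applies w.h.p. to the fitted system, and the solution of (15) satisfies $\hat\gamma-\gamma=o_p(1)$.

Take $\omega=(F,G)$ as in (17). Those bounds give $\|(\hat H-H)\omega\|_\tau=o_p(1)$. Subtracting the two systems then gives $\|\hat H(\hat\omega-\omega)\|_\tau=o_p(1)$. By Lemma 4(ii), uniformly in $i,j$,

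$$
\hat\Omega_{ij}=F_i^\top\hat V_j+\hat U_i^\top G_j+o_p(\tau_j/n)=\Omega_{ij}+o_p(\tau_j/n).
$$

Thus $\hat\Psi_j-\Psi_j=o_p(\tau_j)$ uniformly, and $\hat b_m-b_m=o_p(1/n)$.

Next, $\sigma$ is the Euclidean norm of the $n^2$ numbers $(Q_j^\top\Sigma_j^{-1}U_i)E_{ij}$. Their coefficients are $O(n^{-2})$. Fitting changes the coefficients by $o_p(n^{-2})$ and the scores by $o_p(1)$, uniformly. Since $\sum_{j\in\mathcal I_t}\|E_{:j}\|^2=O_p(n^2)$, the triangle inequality gives $\hat\sigma-\sigma=o_p(1/n)$.

The joint limit holds because the sums in (19) for distinct layers are independent. ∎

### B.2 Proof of Proposition 2

For the balanced constraints, (14) still holds. The condition that $\Gamma_V$ have zero diagonal is replaced by $[\Gamma_U]_{\mu\mu}=-D_\mu[\Gamma_V]_{\mu\mu}$. Equation (15) again has a unique solution, now with

$$
[\Gamma_V]_{\mu\mu}=-M_{\mu\mu}/(2D_\mu).
$$

So Lemma 4 is unchanged.

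(i) We have $\hat D-D=(V^\top B+B^\top V+B^\top B)/N$, which is $o_p(n^{-1/2})$ by Lemma 3 and (9). Hence $Y=(\hat DD^{-1})^{1/4}=I+o_p(n^{-1/2})$.

The pair $(\hat UY,\hat VY^{-1})$ satisfies the balanced constraints. It has the same product as $(\hat U,\hat V)$, and it satisfies the error bounds and score equations of Lemmas 2 and 3. Sections A.6 and A.7 use only these properties. Fusing these pairs produces the stated factor.

(ii) Here $K=0$ and $\Sigma_j=nI$. So $\bar\sigma=1/n$, and (4) equals $-\operatorname{tr}(\Gamma_V)/(2n)$. This is zero for our $h$, and it is $\sum_\mu M_{\mu\mu}/(4nD_\mu)$ for the balanced constraints.

In mode 1, the only diagonal entry of $M$ that can be nonzero is $M_{r'r'}=-[\Lambda_t]_{rs}$. In mode 2, it is $M_{s's'}=[\Lambda_t]_{rs}$. This gives (6). ∎

### B.3 Proof of Remark 3

Put $\|\omega\|_*^2=N\|F\|_F^2+n\|G\|_F^2$. Suppose that $\nabla h^\top\omega=0$. Then $Y=U^\top F/n$ is skew-symmetric, and $X=U^\top\Omega V/(nN)$ satisfies

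$$
X_{\mu\nu}+X_{\nu\mu}=(D_\nu-D_\mu)Y_{\mu\nu}\qquad(\mu\ne\nu).
$$

So $\|Y\|\lesssim\|\Omega\|_F/\sqrt{nN}$. Together with (13), this gives $-\langle H\omega,\omega\rangle\asymp\|\Omega\|_F^2\asymp\|\omega\|_*^2$ on $\ker\nabla h^\top$.

The observed Hessian adds the map $(F,G)\mapsto(EG,E^\top F)$. As a bilinear form in $\|\cdot\|_*$, this map has norm at most $\|E\|/\sqrt{nN}=O_p(n^{-1/2})$. The perturbed system therefore has a unique solution $\omega'=(F',G')$ w.h.p., and

$$
\|\omega'-\omega\|_*=O_p(n^{-1/2})\|\omega\|_*=O_p(n^{-3/2}),
$$

because $\|\Omega\|_F\lesssim1/n$ by (17). Thus $\sum_{ij}|\Omega'_{ij}-\Omega_{ij}|=O_p(\sqrt{T/n})$.

The new multipliers solve (15) with $l$ replaced by $l-(EG',E^\top F')$. They change by $O(\|E\|\,\|\omega'\|_*)=O_p(\sqrt{T/n})$. So (4) changes by $O_p(n^{-1}\sqrt{T/n})$, which is $o_p(1/n)$ when $T=o(n)$. ∎

## References

Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E., and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. *Journal of Machine Learning Research*, 22(142):1–49.

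Chen, M., Fernández-Val, I., and Weidner, M. (2021). Nonlinear factor models for network and panel data. *Journal of Econometrics*, 220:296–324.

Chen, Y. and Li, X. (2022). A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272.

Davenport, M. A., Plan, Y., van den Berg, E., and Wootters, M. (2014). 1-bit matrix completion. *Information and Inference*, 3:189–223.

Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics*, 192:291–312.

Hoff, P. D., Raftery, A. E., and Handcock, M. S. (2002). Latent space approaches to social network analysis. *Journal of the American Statistical Association*, 97:1090–1098.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133:1273–1282.

Li, J., Simchi-Levi, D., and Sun, W. W. (2026). LLM evaluation as tensor completion: Low rank structure and semiparametric efficiency. arXiv:2604.05460.

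Li, J., Wu, S., Cui, C., Xu, G., and Zhu, J. (2023). Statistical inference on latent space models for network data. arXiv:2312.06605.

Liu, Z., Xu, G., and Zhang, H. (2026). Unfolding and fusion: Debiased inference for generalized multilayer latent space models. arXiv:2602.19129.

Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions indépendantes. *Fundamenta Mathematicae*, 29:60–90.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, 62:1349–1382.

Tian, Y., Sun, J., and He, Y. (2026). Bridging theory and practice: Statistical inference for latent space models of networks. arXiv:2605.08677.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *Journal of Econometrics*, 229:180–200.

Xie, F. and Huang, H.-H. (2026). Subspace inference for multilayer latent space networks: Intrinsic geometry and one-step estimator. arXiv:2611.26985.

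Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323.

Zhang, X., Xue, S., and Zhu, J. (2020). A flexible latent space model for multilayer networks. In *Proceedings of the 37th International Conference on Machine Learning*.

Zhong, Z. S. and Ling, S. (2026). High-order perturbation and inference for low-rank models: A unified and deterministic framework. arXiv:2612.36419.
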